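\documentclass[a4paper]{article}
\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,lmodern}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\aaa}{\mathbf{a}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HH}{\mathsf{H}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{plain}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Standard Answers to Parametric Real Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
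\maketitle

\begin{abstract}
  Virtual substitution solves existential problems over the reals and delivers
  sample solutions, which may contain infinitesimal and infinite symbols. Košta,
  Sturm, and Dolzmann showed how to turn these symbols into real numbers once
  all parameters are fixed, and they asked for a symbolic counterpart for free
  parameters. We give one, for test points of arbitrary degree. The $j$-th
  symbol of an answer is replaced with $\delta^{\pm(D+1)^{j-1}}$. Here $D$ is a
  Bézout number, and $\delta$ is a single term built from the parameters by
  field operations, with an arbitrary value for $0^{-1}$. A straight-line
  program for $\delta$ is computed in singly exponential time, and in polynomial
  time when $D$ is bounded. In the worst case, no integer base smaller than
  $D+1$ works. Division by zero can be avoided by splitting an answer into $m+1$
  cases, where $m$ is the number of parameters. Fewer cases do not suffice in
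  general, even when arbitrary continuous answers are allowed. For rational
  parameter values we obtain the replacements, again as straight-line programs,
  in polynomial time without any bound on $D$.
\end{abstract}

\section{Introduction}
Given an existential formula over the reals, extended quantifier elimination
returns finitely many conditions on the parameters, each with an \emph{answer}
that solves the problem under that condition. Virtual substitution
\citep{W88,LW93,W97,KS15} produces such answers as a by-product. In the presence
of strict inequalities, however, they contain symbols $\eps$ and $\infty$, and
the symbols from different elimination steps live on different scales.

The main theorem of \citet[Theorem~5 and Corollary~7]{KSD15} removes these
symbols when the parameters have been fixed. Its proof revisits the intermediate
results of the elimination and computes with real algebraic numbers. No
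complexity bound is given. The theses of \citet{K16} and \citet{T21} continue
this line of work, to our knowledge also for fixed parameters. For free
parameters, \citet[Proposition~1]{KSD15} observe that constants cannot do the
job. Their conclusions ask for a complete method that substitutes standard
\emph{terms} instead.

We provide such a method. Consider an answer for $n$ quantified variables and
$m$ parameters with $r\geq1$ nonstandard symbols. Let $d$ bound the degrees, in
the quantified variables, of the input formula and of the descriptions of the
test points. Let $D\leq d^{n+1}$ be the Bézout number defined in
(\ref{EQ:sizes}) below. Our results are the following.
\begin{enumerate}[(1)]
\item The symbols can be replaced with the powers $\delta^{\pm(D+1)^{j-1}}$ of
  one term $\delta$ in the parameters, without changing the condition. The term
  uses field operations only, where $0^{-1}$ may have any value. A straight-line
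  program for it is computed in time $(2d)^{O(nr)}$ times a polynomial in the
  input length, and in polynomial time for bounded $D$ (Theorem~\ref{TH:main}).
\item After splitting the condition into at most $m+1$ parts, $\delta$ can be
  taken on each part to be a rational function without real poles
  (Theorem~\ref{TH:split}).
\item For rational parameter values, which is the setting of the original
  theorem, straight-line programs for suitable numbers are found in polynomial
  time (Corollary~\ref{CO:rat}).
\item Both the integer base $D+1$ and the number $m+1$ are optimal in the worst
  case (Propositions~\ref{PR:base} and~\ref{PR:rows}).
\end{enumerate}

Parametric standard solutions are available by other means. For linear problems
one can use the arithmetic means of \citet{W88}. \citet{S26} constructs solution
terms with if-then-else operators, which includes an explicit replacement for
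$\eps$ in linear real arithmetic. For nonlinear problems, cylindrical algebraic
decomposition \citep{C75} solves the problem anew and yields piecewise algebraic
solutions, at doubly exponential worst-case cost; see \citet{DEM26} for recent
work. The bare existence of a term as in (1), with unspecified exponents, would
also follow from one more quantifier elimination combined with our
Lemma~\ref{LE:dom}. Our contribution is a direct construction, which needs
neither further quantifier elimination nor the intermediate formulas, together
with the sharp bounds.

Several of our tools are classical. Infinitesimals are routinely removed by
Cauchy-type bounds \citep{BPR06}, and for discrete inputs by repeated squaring
\citep{BC09,SS22}. Result (3) is an explicit form of the latter idea for nested
symbols. Representing a hierarchy of infinitesimals by powers of one quantity is
familiar from symbolic perturbation \citep{EM90}. Our determinants are a variant
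of the generalized characteristic polynomials of \citet{C90}.

The article is organized as follows. Section~\ref{SE:vs} specifies the answers
that we accept as input. Section~\ref{SE:main} constructs $\delta$ and proves
the main theorem. Section~\ref{SE:ext} removes division by zero and treats
rational parameter values. Section~\ref{SE:lower} contains the lower bounds, and
Section~\ref{SE:ex} two examples. Section~\ref{SE:concl} closes with open
questions.

\section{Answers from Virtual Substitution}\label{SE:vs}
Throughout, $\uu=(u_1,\dots,u_m)$, and $\psi(x_1,\dots,x_n,\uu)$ is a Boolean
combination of sign conditions on polynomials with integer coefficients. The
quantifiers in $\exists x_n\dots\exists x_1\psi$ are eliminated beginning with
$x_1$. Answers are evaluated beginning with $x_n$.

\subsection{Test Terms}
A \emph{root description} for $x_i$ consists of a polynomial $p_i$ and a
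quantifier-free formula $\rho_i$, both over $\Z$ in the variables
$z_i,x_{i+1},\dots,x_n,\uu$. For all real values of $x_{i+1},\dots,x_n,\uu$ we
require the following: At most one real $z_i$ satisfies $\rho_i$. If there is
one, then the specialization of $p_i$ is not the zero polynomial and has $z_i$
as a root. The \emph{guard} of the description is $\exists z_i\rho_i$.

For instance, a root expression $(g_1+g_2\sqrt{g_3})/g_4$ is described by
$p_i=(g_4z_i-g_1)^2-g_2^2g_3$ and
\[
  \rho_i=\bigl(g_4\neq0\land g_3\geq0\land p_i=0\land g_2(g_4z_i-g_1)\geq0\bigr).
\]
A quotient $g_1/g_4$ is described by $p_i=g_4z_i-g_1$ and $g_4\neq0\land p_i=0$.
The radicals $\sqrt[k]{x_{i+1}}$ originating from degree shifts are covered as
well, and so are the Thom codes of arbitrary degree used by \citet{KS15}.

A \emph{test term} $e_i$ has one of the forms $z_i$, $z_i\pm\eps$, or
$\pm\infty$, where $z_i$ is given by a root description. To $\pm\infty$ we
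attach the description $p_i=z_i$, $\rho_i=(z_i=0)$. Let $i_1>\dots>i_r$ be the
indices of the nonstandard test terms; we assume $r\geq1$. We introduce positive
real variables $\beps=(\eps_1,\dots,\eps_r)$ and set
\[
  y_j=\begin{cases}
    \eps_j&\text{if $e_{i_j}=z_{i_j}\pm\eps$,}\\
    \eps_j^{-1}&\text{if $e_{i_j}=\pm\infty$,}
  \end{cases}
  \qquad
  t_i=\begin{cases}
    \pm y_j&\text{if $i=i_j$,}\\
    0&\text{if $e_i=z_i$,}
  \end{cases}
\]
with the sign taken from $e_i$. Every test term then reads $x_i=z_i+t_i$.

Given $\aaa\in\R^m$ and $\beps\in\R_{>0}^r$, \emph{back-substitution} proceeds
for $i=n,\dots,1$: it takes the number $z_i$ satisfying
$\rho_i(z_i,x_{i+1},\dots,x_n,\aaa)$ and puts $x_i=z_i+t_i$. If all these
numbers exist, we say that $\zz(\beps)=(z_1,\dots,z_n)$ is \emph{defined}. If in
addition $\psi(x_1,\dots,x_n,\aaa)$ holds, we call $\beps$ \emph{admissible} for
$\aaa$.

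\subsection{Rows}
Following \citet{BC09}, we write $\HH\eps$ for ``for all sufficiently small
$\eps>0$.'' Let $\varphi_1=\psi$ and
\[
  \varphi_{i+1}=\begin{cases}
    \exists z_i\bigl(\rho_i\land\varphi_i(z_i,x_{i+1},\dots,x_n,\uu)\bigr)
    &\text{if $e_i=z_i$,}\\
    \exists z_i\bigl(\rho_i\land\HH\eps_j\,
    \varphi_i(z_i+t_i,x_{i+1},\dots,x_n,\uu)\bigr)
    &\text{if $i=i_j$.}
  \end{cases}
\]
The guarded virtual substitution of $e_i$ into $\varphi_i$ is a quantifier-free
equivalent of $\varphi_{i+1}$ \citep{W97,KS15}. Accordingly, we define a
\emph{row} for $\psi$ to be a scheme
\[
  \bigl[\ \beta(\uu)\ \big|\ x_1=e_1\quad\dots\quad x_n=e_n\ \bigr]
\]
whose quantifier-free \emph{condition} $\beta$ implies $\varphi_{n+1}$ over
$\R$. Extended quantifier elimination by virtual substitution yields finitely
many rows, which we treat one at a time. The pre-EQRs of \citet{KSD15} are rows
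with $m=0$. Unfolding the definitions shows that
\begin{equation}\label{EQ:germ}
  \beta(\aaa)\quad\text{implies}\quad
  \HH\eps_1\dots\HH\eps_r\,(\beps\text{ is admissible for }\aaa).
\end{equation}
We use no other property of $\beta$, and our algorithms never read it.

Let $\ell$ be the total length of $\psi$ and the test terms, where polynomials
are sums of monomials with binary coefficients and unary exponents. Let $d_i$
and $d$ be the least positive integers bounding the total degree of $p_i$ and of
all polynomials in $\psi,p_1,\rho_1,\dots,p_n,\rho_n$, respectively. The
parameters do not count towards these degrees. Put
\begin{equation}\label{EQ:sizes}
  D=d\prod_{i=1}^nd_i,\quad E=d+\sum_{i=1}^n(d_i-1),\quad
  M=\binom{n+E}{n},\quad T=\binom{r+D}{r}.
\end{equation}

\section{Elimination of Nonstandard Symbols\\ with Free Parameters}\label{SE:main}
We are going to show that a whole region of the form
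\[
  \Omega(\delta,D)=\bigl\{\,\beps\in\R^r\bigm|
  0<\eps_j<\delta\,(\eps_1\cdots\eps_{j-1})^D\text{ for }j=1,\dots,r\,\bigr\}
\]
is admissible. This region is open. It is convex in logarithmic coordinates and
hence connected. By (\ref{EQ:germ}) some part of it is admissible, and we will
continue the answer analytically from that part to the rest.

We call $\delta\in\R$ \emph{small} for a finite family $(c_1,\dots,c_S)$ of real
numbers if
\[
  0<\delta<1\quad\text{and}\quad
  \delta\sum_{l=1}^S|c_l|<|c_k|\quad\text{for all $k$ with $c_k\neq0$}.
\]
Such a $\delta$ is small for every subfamily, and it remains small when it is
slightly increased.

\begin{lemma}[Dominant Monomials]\label{LE:dom}
  Let $F\in\R[y_1,\dots,y_r]$ be nonzero of degree at most $D'$ in each
  variable, and let $\delta$ be small for the coefficients of $F$. Substitute
  $y_j=\eps_j^{\pm1}$, with any fixed choice of signs. Then $F$ has no zero on
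  $\Omega(\delta,D')$.
\end{lemma}
\begin{proof}
  Write $F=\sum_\alpha F_\alpha\beps^\alpha$ with all $F_\alpha\neq0$. Two
  exponent vectors differ by at most $D'$ in each coordinate. Let $\alpha$ be
  the least one in the lexicographic order that compares the last coordinate
  first. For any other exponent vector $\alpha'$, let $j$ be the last position
  where the two differ, so that $\alpha'_j>\alpha_j$. On $\Omega(\delta,D')$ all
  coordinates are less than $1$. Hence
  \[
    \beps^{\alpha'-\alpha}\leq\eps_j(\eps_1\cdots\eps_{j-1})^{-D'}<\delta,
  \]
  and $|F|\geq\beps^\alpha\bigl(|F_\alpha|-\delta\sum_{\alpha'}|F_{\alpha'}|\bigr)>0$.
\end{proof}

We need two standard facts \citep[Chapter~5]{BPR06}. A semialgebraic set with
empty interior lies in the zero set of a nonzero polynomial. The domain of a
semialgebraic map has a finite semialgebraic partition such that the map is
continuous on each part.

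\begin{lemma}[Admissible Open Sets]\label{LE:open}
  Assume $\beta(\aaa)$, and let $\delta>0$. Then the set $G$ of those
  $\beps\in\Omega(\delta,D)$ that are admissible for $\aaa$ has nonempty
  interior.
\end{lemma}
\begin{proof}
  Call $X\subseteq\R^r$ \emph{large} if $\HH\eps_1\dots\HH\eps_r(\beps\in X)$.
  Large sets are nonempty, the intersection of two large sets is large, and
  every $\Omega(\delta',D')$ with $\delta'>0$ is large. So $G$ is large by
  (\ref{EQ:germ}). It is also semialgebraic. If its interior were empty, some
  nonzero polynomial would vanish on it. By Lemma~\ref{LE:dom}, $G$ would then
  be disjoint from some $\Omega(\delta',D')$, which is impossible.
\end{proof}

Next we collect the polynomials whose signs have to be controlled. Substitute
$z_i+t_i$ for every $x_i$, regarding $\yy=(y_1,\dots,y_r)$ as indeterminates.
This turns $p_i$ into a polynomial $P_i\in\Z[\uu][z_i,\dots,z_n,\yy]$. Let
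$\cF\subseteq\Z[\uu][\zz,\yy]$ consist of
\begin{enumerate}[(a)]
\item the polynomials of $\psi,\rho_1,\dots,\rho_n$ after this substitution,
\item the derivatives $\partial^kP_i/\partial z_i^k$ for $1\leq i\leq n$ and
  $0\leq k\leq d_i$,
\item the variables $z_1,\dots,z_n$.
\end{enumerate}
The total degree in $(\zz,\yy)$ is at most $d_i$ for $P_i$ and at most $d$ for
every $f\in\cF$.

For $f\in\cF$ we define an $M\times M$ matrix, indexed by the $\alpha\in\N^n$
with $|\alpha|\leq E$. Call $\alpha$ \emph{reduced} if $\alpha_i<d_i$ for all
$i$. There are $D/d$ reduced indices, and they satisfy $|\alpha|\leq E-d$. With
new variables $\lambda$ and $Y$ put
\[
  f_\alpha=\begin{cases}
    \zz^\alpha(Y-f)&\text{if $\alpha$ is reduced,}\\
    \zz^\alpha z_i^{-d_i}\bigl(P_i+\lambda z_i^{d_i}\bigr)
    &\text{if $i$ is least with $\alpha_i\geq d_i$.}
  \end{cases}
\]
These polynomials have degree at most $E$ in $\zz$. The entry of our matrix at
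$(\alpha,\alpha')$ is the coefficient of $\zz^{\alpha'}$ in $f_\alpha$. Let
$R_f\in\Z[\uu][\lambda,Y,\yy]$ be its determinant. Let $\cC$ be the family of
the coefficients in $\Z[\uu]$ of all $R_f$, $f\in\cF$, listed with repetitions,
and let $\cC(\aaa)$ be the family of their values at $\aaa$.

\begin{lemma}[Annihilating Polynomials]\label{LE:ann}
  Let $f\in\cF$ and $\aaa\in\R^m$.
  \begin{enumerate}[(i)]
  \item $R_f$ has degree at most $M$ in $\lambda$ and in $Y$, and total degree
    at most $D$ in $\yy$. It remains nonzero after the substitution $\uu=\aaa$.
  \item Let $A_f\in\R[Y,\yy]\setminus\{0\}$ be the coefficient of the lowest
    power of $\lambda$ occurring in $R_f(\lambda,Y,\yy,\aaa)$. Whenever
    $\zz(\beps)$ is defined, we have
    \[
      A_f\bigl(f(\zz(\beps),\yy,\aaa),\yy\bigr)=0
      \quad\text{for $\yy=\yy(\beps)$}.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
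  (i) The matrix is the sum of a matrix free of $\lambda$ and $Y$ and a diagonal
  matrix with entries $Y$ at the reduced indices and $\lambda$ elsewhere. This
  bounds the degrees in $\lambda$ and $Y$. It also shows that
  $\lambda^{M-D/d}Y^{D/d}$ has coefficient $1$.

  Let $\omega_\alpha=d$ for reduced $\alpha$, and $\omega_\alpha=0$ otherwise.
  The total degree of $f_\alpha$ in $(\zz,\yy)$ is at most
  $|\alpha|+\omega_\alpha$. So a nonzero entry at $(\alpha,\alpha')$ has degree
  at most $|\alpha|-|\alpha'|+\omega_\alpha$ in $\yy$. Along any permutation
  these bounds add up to $\sum_\alpha\omega_\alpha=D$.

  (ii) Fix $\aaa$ and $\yy$, suppress them in the notation, and let
  $\zz=\zz(\beps)$. For large $\nu\in\N$ we construct $\zz^{(\nu)}\in\CC^n$ with
  $\zz^{(\nu)}\to\zz$ and
  \[
    P_i(\zz^{(\nu)})+\tfrac1\nu\bigl(z_i^{(\nu)}\bigr)^{d_i}=0
    \qquad(i=1,\dots,n).
  \]
  Suppose that the coordinates $i+1,\dots,n$ have been constructed. The
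  univariate polynomials
  $P_i(Z,z_{i+1}^{(\nu)},\dots,z_n^{(\nu)})+\frac1\nu Z^{d_i}$ converge
  coefficientwise to $P_i(Z,z_{i+1},\dots,z_n)$. By the definition of a root
  description, this limit is nonzero and has the root $z_i$. Hurwitz's theorem
  provides roots $z_i^{(\nu)}\to z_i$.

  For $\lambda=1/\nu$ and $Y=f(\zz^{(\nu)})$, all $f_\alpha$ vanish at
  $\zz^{(\nu)}$. So the vector of monomials in $\zz^{(\nu)}$, which has an entry
  $1$, lies in the kernel of the matrix. Hence $R_f(1/\nu,f(\zz^{(\nu)}))=0$. If
  $\lambda^k$ is the power belonging to $A_f$, multiply by $\nu^k$ and let
  $\nu\to\infty$.
\end{proof}

The lemma makes no genericity assumption. Leading coefficients of the $p_i$ may
vanish, roots may be multiple, and the system $P_1=\dots=P_n=0$ may have
infinitely many further solutions.

\begin{lemma}[Continuation of Answers]\label{LE:cont}
  Assume $\beta(\aaa)$, and let $\delta$ be small for $\cC(\aaa)$. Then every
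  $\beps$ with
  \begin{equation}\label{EQ:region}
    0<\eps_j\leq\delta\,(\eps_1\cdots\eps_{j-1})^D\qquad(j=1,\dots,r)
  \end{equation}
  is admissible for $\aaa$. This applies in particular to
  $\eps_j=\delta^{(D+1)^{j-1}}$.
\end{lemma}
\begin{proof}
  The particular choice satisfies (\ref{EQ:region}) because
  $1+D\sum_{k<j}(D+1)^{k-1}=(D+1)^{j-1}$. Since $\delta$ may be slightly
  increased, it suffices to prove that all points of $\Omega=\Omega(\delta,D)$
  are admissible. We substitute $\uu=\aaa$ everywhere. By the \emph{sign vector}
  of a point $(\zz,\yy)$ we mean the signs of all $f\in\cF$ there.

  Partition the set $G$ of Lemma~\ref{LE:open} into finitely many semialgebraic
  parts such that on each part $\zz(\beps)$ is continuous and
  $(\zz(\beps),\yy(\beps))$ has a constant sign vector. One part has nonempty
  interior. Let $\sigma$ be its sign vector. By (a), every point with sign
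  vector $\sigma$ satisfies $\rho_1,\dots,\rho_n$ and $\psi$. Let $U$ be the set
  of points of $\Omega$ having a neighborhood on which $\zz(\beps)$ is defined,
  is continuous, and yields the sign vector $\sigma$. Then $U$ is open and
  nonempty, and it consists of admissible points. As $\Omega$ is connected, it
  remains to show that $U$ is closed in $\Omega$.

  Let $\beps^{(\nu)}\in U$ converge to $\beps^*\in\Omega$. Write
  $\zz^{(\nu)}=\zz(\beps^{(\nu)})$, $\yy^{(\nu)}=\yy(\beps^{(\nu)})$, and
  $\yy^*=\yy(\beps^*)$. Consider each $A_f$ as a polynomial in $Y$ over
  $\R[\yy]$. By Lemmas~\ref{LE:dom} and~\ref{LE:ann}(i), none of its nonzero
  coefficients vanishes at $\yy^*$.

  \emph{Step 1: A limit point.} The number $z_i^{(\nu)}$ is a root of
  $A_{z_i}(Y,\yy^{(\nu)})$. The coefficients of these polynomials converge, the
  leading one to a nonzero limit. So the sequence $\zz^{(\nu)}$ is bounded.
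  Passing to a subsequence, we may assume $\zz^{(\nu)}\to\zz^*$.

  \emph{Step 2: Its sign vector.} If $\sigma(f)=0$, then $f(\zz^*,\yy^*)=0$. If
  $\sigma(f)\neq0$, divide $A_f$ by the highest possible power of $Y$, obtaining
  $\tilde A_f$. The nonzero numbers $f(\zz^{(\nu)},\yy^{(\nu)})$ are roots of
  $\tilde A_f(Y,\yy^{(\nu)})$. Hence $f(\zz^*,\yy^*)$ is a root of
  $\tilde A_f(Y,\yy^*)$. Since $\tilde A_f(0,\yy^*)\neq0$, this root is nonzero,
  and by continuity it has sign $\sigma(f)$. Thus $(\zz^*,\yy^*)$ has sign
  vector $\sigma$.

  \emph{Step 3: A branch through the limit point.} Let $\mu_i$ be least with
  $\sigma(\partial^{\mu_i}P_i/\partial z_i^{\mu_i})\neq0$. By the definition of
  a root description, $\mu_i$ exists and $1\leq\mu_i\leq d_i$. Put
  $Q_i=\partial^{\mu_i-1}P_i/\partial z_i^{\mu_i-1}$. Every point with sign
  vector $\sigma$ solves $Q_1=\dots=Q_n=0$. At such a point, the Jacobian of
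  this system with respect to $\zz$ is triangular with nonzero diagonal. The
  analytic implicit function theorem yields an open neighborhood $V$ of $\zz^*$,
  an open ball $B\subseteq\Omega$ around $\beps^*$, and an analytic map
  $\zeta:B\to V$ such that $\zeta(\beps)$ is the only solution in $V$ for
  $\yy=\yy(\beps)$. After shrinking $B$, all $f$ with $\sigma(f)\neq0$ have sign
  $\sigma(f)$ at $(\zeta(\beps),\yy(\beps))$ for $\beps\in B$.

  \emph{Step 4: This branch is the answer.} Choose $\nu$ with
  $\beps^{(\nu)}\in B$ and $\zz^{(\nu)}\in V$. Near $\beps^{(\nu)}$ the map
  $\zz(\beps)$ is continuous and solves the system, so it equals $\zeta$ there.
  For $\sigma(f)=0$, the analytic function $f(\zeta(\beps),\yy(\beps))$
  therefore vanishes on a nonempty open subset of $B$, and hence on all of $B$.
  So $\zeta$ yields the sign vector $\sigma$ throughout $B$, and in particular
  it satisfies $\rho_n,\dots,\rho_1$. Each $\rho_i$ has at most one solution.
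  Descending induction on $i$ now shows that $\zz(\beps)$ is defined and equal
  to $\zeta(\beps)$ on $B$. Thus $\beps^*\in U$.
\end{proof}

A \emph{field term} is built from integers and parameters using $+$, $-$,
$\cdot$, and ${}^{-1}$. As in \citet[proof of Lemma~3]{KSD15}, inversion is made
total by giving $0^{-1}$ an arbitrary value. We represent field terms by
straight-line programs, that is, with shared subterms.

\begin{theorem}[Parametric Standard Answers]\label{TH:main}
  Consider a row for $\psi$ with condition $\beta(\uu)$ and $r\geq1$ nonstandard
  test terms. From $\psi$ and the test terms alone one can compute a field term
  $\delta(\uu)$ with the following properties.
  \begin{enumerate}[(i)]
  \item The values of $\delta$ lie in $\mathopen]0,1\mathclose[$ and do not
    depend on the value of $0^{-1}$.
  \item Replace the symbol in $e_{i_j}$, for $j=1,\dots,r$, according to
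    \begin{equation}\label{EQ:repl}
      \eps\mapsto\delta(\uu)^{(D+1)^{j-1}},\qquad
      \infty\mapsto\delta(\uu)^{-(D+1)^{j-1}}.
    \end{equation}
    Then for every $\aaa\in\R^m$ with $\beta(\aaa)$, all guards hold during
    back-substitution, and the resulting point satisfies $\psi$. The same is
    true for every choice of $\beps$ satisfying (\ref{EQ:region}) with
    $\delta=\delta(\aaa)$.
  \item A straight-line program for $\delta$ and the powers in (\ref{EQ:repl})
    is computed in time $(\ell MT)^{O(1)}$. This is bounded both by
    $\ell^{O(1)}(2d)^{O(nr)}$ and by $\ell^{O(D)}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Define
  \[
    \Lambda=2+\sum_{c\in\cC}\bigl(c^2+c\cdot(c^{-1})^3\bigr),
    \qquad\delta=\Lambda^{-2}.
  \]
  At a point $\aaa$, the summand for $c$ is $0$ if $c(\aaa)=0$. Otherwise it is
  $c(\aaa)^2+c(\aaa)^{-2}$, which is at least $|c(\aaa)|$ and at least
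  $|c(\aaa)|^{-1}$. This proves (i). For $c_0\in\cC$ with $c_0(\aaa)\neq0$ it
  also gives
  \[
    \delta(\aaa)\sum_{c\in\cC}|c(\aaa)|<\Lambda(\aaa)^{-1}<|c_0(\aaa)|.
  \]
  So $\delta(\aaa)$ is small for $\cC(\aaa)$, and (ii) follows from
  Lemma~\ref{LE:cont}.

  For (iii), note that $|\cF|=O(\ell^2)$ and that each member of $\cF$ has at
  most $MT$ monomials in $(\zz,\yy)$. Hence $\cF$ and all matrices can be
  written down within the stated time. The algorithm of \citet{B84} computes an
  $M\times M$ determinant over any commutative ring with $O(M^4)$ ring
  operations. We run it in $\Z[\uu][\lambda,Y,\yy]$ modulo $\lambda^{M+1}$,
  $Y^{M+1}$, and all monomials in $\yy$ of degree $D+1$. By
  Lemma~\ref{LE:ann}(i), this truncation does not affect $R_f$. An element of
  the quotient has $(M+1)^2T$ coefficients in $\Z[\uu]$. We never expand these,
  but keep each as a node of the straight-line program. One ring operation then
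  adds $O(M^4T^2)$ instructions. Finally, $\delta$ takes $O(|\cC|)$ further
  instructions, and its powers take $O(r\log(D+1))$.

  Since $n+E\leq(n+1)d$, we have $M\leq3^{n+1}d^n$. Together with
  $T\leq(D+1)^r$ and $D\leq d^{n+1}$ this gives the first bound. Since
  $E\leq D$ and $r\leq n$, we also have $M,T\leq(n+1)^D$, which gives the
  second.
\end{proof}

Applied to every row, the theorem makes an entire extended quantifier
elimination result standard while keeping all its conditions. If $\psi$ and the
root descriptions are linear in the quantified variables, with arbitrary
polynomials in $\uu$ as coefficients, then $D=1$ and the conversion takes
polynomial time. For a given row, assertion (ii) is a first-order sentence. It
therefore holds in every real closed field.

\section{Extensions of the Method}\label{SE:ext}
Lemma~\ref{LE:cont} accepts any number that is small for $\cC(\aaa)$. We now
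discuss two other ways of producing one.

\subsection{Answers without Division by Zero}
The term $\Lambda$ hides one case distinction for each member of $\cC$. Although
there may be exponentially many of these, $m+1$ explicit cases are enough. Our
construction cuts varieties by one polynomial at a time, as in the counting
arguments of \citet{H83}.

Let $\deg V$ denote the sum of the degrees of the irreducible components of an
algebraic set $V\subseteq\CC^m$. We use two results of \citet{H83}. First,
$\deg(V\cap V')\leq\deg V\cdot\deg V'$. Second, an irreducible $V$ is the zero
set of polynomials of degree at most $\deg V$. The latter extends to arbitrary
$V$ by taking products. If $V$ is defined over $\Q$, then the polynomials of
degree at most $\deg V$ vanishing on $V$ have a basis in $\Z[\uu]$.

\begin{lemma}[Small Rational Functions]\label{LE:strat}
  Let $m,S,\Delta\geq1$, and let $c_1,\dots,c_S\in\Z[\uu]$ have degree at most
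  $\Delta$. One can compute $q_k,\hat q_k\in\Z[\uu]$ for $k=0,\dots,m$, of
  degree at most $6(S\Delta)^m$ and with $\hat q_k>0$ on $\R^m$, such that the
  following holds for every $\aaa\in\R^m$. Some $q_k(\aaa)$ is nonzero, and for
  the least such $k$ the number $q_k(\aaa)/\hat q_k(\aaa)$ is small for
  $(c_1(\aaa),\dots,c_S(\aaa))$.
\end{lemma}
\begin{proof}
  For $W\subseteq\CC^m$ let $I(W)$ be the set of those $l$ for which $c_l$
  vanishes on $W$. Put $\cW_0=\{\CC^m\}$. Let $\cW_{k+1}$ consist of the
  $\Q$-irreducible components of all sets $W\cap\{c_l=0\}$ with $W\in\cW_k$ and
  $l\notin I(W)$. These sets and their ideals can be computed by primary
  decomposition \citep{GTZ88}. The dimension drops in every step, so
  $\cW_{m+1}=\emptyset$. By induction,
  $\sum_{W\in\cW_k}\deg W\leq(S\Delta)^k$.

  Let $\Pi_k=\{\,I(W)\mid W\in\cW_k\,\}$. For $I\in\Pi_k$ let $V_{k,I}$ be the
  union of all $W\in\cW_k$ with $I(W)=I$. Choose defining polynomials for
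  $V_{k,I}$ in $\Z[\uu]$ of degree at most $\deg V_{k,I}$, and let $s_{k,I}$ be
  the sum of their squares. On $\R^m$ this polynomial is nonnegative and
  vanishes exactly at the points of $V_{k,I}$. With
  $\pi_I=\prod_{l\notin I}c_l^2$ define
  \begin{align*}
    q_k&=\sum_{I\in\Pi_k}\pi_I\prod_{J\in\Pi_k\setminus\{I\}}s_{k,J},\\
    \hat q_k&=\Bigl(1+\sum_{l=1}^S(1+c_l^2)\Bigr)\prod_{l=1}^S(1+c_l^2)
    \prod_{J\in\Pi_k}(1+s_{k,J}).
  \end{align*}
  Both have degree at most $2\Delta+2S\Delta+2(S\Delta)^k\leq6(S\Delta)^m$.

  Fix $\aaa\in\R^m$, and put $I_0=I(\{\aaa\})$. Let $\kappa\leq m$ be largest
  such that $\aaa$ lies on a member of $\cW_\kappa$. Then $\aaa$ lies on a
  member of $\cW_k$ for every $k\leq\kappa$.

  Let $k<\kappa$. As $\aaa$ lies on a member of $\cW_{k+1}$, there are
  $W\in\cW_k$ and $l\notin I(W)$ with $\aaa\in W$ and $c_l(\aaa)=0$. So both
  $\pi_{I(W)}$ and $s_{k,I(W)}$ vanish at $\aaa$. Every summand of $q_k$
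  contains one of these two factors. Hence $q_k(\aaa)=0$.

  By the maximality of $\kappa$, every $W\in\cW_\kappa$ through $\aaa$ has
  $I(W)=I_0$. Thus $I_0\in\Pi_\kappa$, and $s_{\kappa,J}(\aaa)=0$ holds exactly
  for $J=I_0$. It follows that
  \[
    q_\kappa(\aaa)=\pi_{I_0}(\aaa)\prod_{J\neq I_0}s_{\kappa,J}(\aaa)>0.
  \]
  Using $1+c^2\geq2|c|$ we obtain
  \[
    0<\frac{q_\kappa(\aaa)}{\hat q_\kappa(\aaa)}\leq
    \frac{1}{1+\max\bigl(S,\,2\sum_l|c_l(\aaa)|\bigr)}
    \prod_{l\notin I_0}\frac{c_l(\aaa)^2}{1+c_l(\aaa)^2}.
  \]
  The factor belonging to $l$ is less than $1$ and less than $|c_l(\aaa)|$. So
  the product is less than every nonzero $|c_l(\aaa)|$, and smallness follows.
\end{proof}

\begin{theorem}[Standard Answers in $m+1$ Cases]\label{TH:split}
  Consider a row with condition $\beta$ and $m\geq1$ parameters. One can compute
  rational functions $\delta_k=q_k/\hat q_k\in\Q(\uu)$ for $k=0,\dots,m$,
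  without real poles and of degree $(\ell MT)^{O(m)}$, such that the conditions
  \[
    \beta_k=\bigl(\beta\land q_0=0\land\dots\land q_{k-1}=0\land q_k\neq0\bigr)
  \]
  partition the set defined by $\beta$. Under the condition $\beta_k$, the
  function $\delta_k$ is positive, and the replacement (\ref{EQ:repl}) with
  $\delta=\delta_k$ yields an answer satisfying all guards and $\psi$. If all
  roots in the row are root expressions or radicals, then this answer is
  continuous on the set defined by $\beta_k$.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{LE:strat} to $\cC$, with $S\leq|\cF|(M+1)^2T$ and
  $\Delta=\ell M$, and then apply Lemma~\ref{LE:cont}. Root expressions and
  radicals are continuous on the sets where their guards hold, which gives the
  last assertion.
\end{proof}

\subsection{Rational Parameter Values}
At rational points the values of $\cC$ can be estimated in advance, so that no
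determinant has to be computed. We say that $\aaa\in\Q^m$ has \emph{height at
most $h$} if $\aaa=(b_1/b_0,\dots,b_m/b_0)$ with integers $b_l$ satisfying
$|b_l|\leq h$ for $l=0,\dots,m$.

\begin{corollary}[Standard Answers in Polynomial Time]\label{CO:rat}
  Given a row, one can compute in time polynomial in $\ell$ a positive integer
  $K$ with $\log K=O(n\log(2d)+\log\ell)$ and the following property. If
  $h\geq2$ and $\aaa\in\Q^m$ is a point of height at most $h$ satisfying
  $\beta$, then
  \[
    \eps_j=h^{-K(D+1)^{j-1}}\qquad(j=1,\dots,r)
  \]
  is admissible for $\aaa$. A straight-line program computing these numbers from
  $h$ has length $O(nr\log(2d)+\log\ell)$ and is constructed in polynomial time.
\end{corollary}
\begin{proof}
  By the norm of an integer polynomial we mean the sum of the absolute values of
  its coefficients. The input polynomials have norm at most $2^\ell$. The
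  substitution $x_i=z_i+t_i$ multiplies norms by at most $2^d$, and up to $d$
  differentiations multiply them by at most $d^d$. So all members of $\cF$ have
  norm at most $L=2^\ell(2d)^d$. Each $f_\alpha$ has norm at most $L+1$. Hence
  $R_f$ has norm at most $(L+1)^M$, and its degree in $\uu$ is at most $\ell M$.
  It follows that
  \[
    \sum_{c\in\cC}|c(\aaa)|\leq|\cF|(L+1)^Mh^{\ell M},\qquad
    |c(\aaa)|\geq h^{-\ell M}\quad\text{if $c(\aaa)\neq0$}.
  \]
  Therefore $h^{-K}$ is small for $\cC(\aaa)$ as soon as
  $K>\log_2|\cF|+M(\log_2(L+1)+2\ell)$. The bounds $|\cF|\leq\ell+n(d+2)$ and
  $M\leq3^{n+1}d^n$ provide such a $K$ of the stated size. Now apply
  Lemma~\ref{LE:cont} and binary powering.
\end{proof}

A root expression plus a rational number is again a root expression. So the case
$m=0$, $h=2$ contains Theorem~5 and Corollary~7 of \citet{KSD15}. For parameters
ranging over the integers, $h=2+u_1^2+\dots+u_m^2$ gives one pole-free
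replacement for all parameter values at once. The time bound refers to producing
the program. It does not cover writing out its values in binary.

\section{Lower Bounds}\label{SE:lower}
We first show that the exponents in (\ref{EQ:repl}) cannot grow with a smaller
integer base, however $\delta$ is chosen.

\begin{proposition}[Optimality of the Base]\label{PR:base}
  Let $d\geq2$, $k\geq0$, and $r\geq2$. There is a row with $n=r+k$, $m=r-1$,
  and $D=d^{k+1}$ that has the following property. Let $\delta$ be any real
  function of the parameters, and let $N_1,\dots,N_r$ be positive integers. If
  $\eps_j=\delta(\aaa)^{N_j}$ is admissible whenever $\beta(\aaa)$ holds, then
  $N_{j+1}>DN_j$ for all $j<r$.
\end{proposition}
\begin{proof}
  Name the variables $x_n,\dots,x_1$ as $v_1,\dots,v_r,w_1,\dots,w_k$, and
  abbreviate $w_0=\sum_{j<r}u_jv_j$. Consider
  \[
    \psi=\bigwedge_{j=1}^r0<v_j<1\ \land\ \bigwedge_{l=1}^kw_l=w_{l-1}^d\ \land\
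    \sum_{j<r}u_jv_{j+1}<w_k^d.
  \]
  Take the test terms $v_j=0+\eps$ and $w_l=w_{l-1}^d$, and let $\beta$ be
  equivalent to $\varphi_{n+1}$. The root descriptions have degrees $1$ and $d$,
  respectively, so that $D=d^{k+1}$. At the $j$-th unit vector $\aaa$, a
  positive $\beps$ is admissible if and only if all its coordinates are less
  than $1$ and $\eps_{j+1}<\eps_j^D$. In particular $\beta(\aaa)$ holds. Hence
  $0<|\delta(\aaa)|<1$ and $|\delta(\aaa)|^{N_{j+1}}<|\delta(\aaa)|^{DN_j}$.
\end{proof}

The same chain of equations, started at a parameter $u$, expresses
$0<v<u^{d^{k+1}}$. A rational function answering this for all small $u>0$
vanishes at $0$ to order at least $d^{k+1}$. For $u=\frac12$, a rational answer
has a denominator of more than $d^{k+1}$ bits. So exponential degrees are
unavoidable, and Corollary~\ref{CO:rat} needs a succinct output format.

Next we show that the number of cases in Theorem~\ref{TH:split} cannot be
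reduced, not even by discarding the given row and solving the problem in some
other way. The argument is of the kind used for levels of discontinuity by
\citet{H96}.

\begin{proposition}[Optimality of the Number of Cases]\label{PR:rows}
  The formula
  \[
    \psi=\Bigl(x>0\land\bigwedge_{k=1}^m(u_k\leq0\lor x<u_k)\Bigr)
  \]
  has the row $[\,\mathrm{true}\mid x=0+\eps\,]$. Let
  $\R^m=X_1\cup\dots\cup X_s$, and let $\xi_i:X_i\to\R$ be continuous functions
  such that $\psi(\xi_i(\aaa),\aaa)$ holds for all $\aaa\in X_i$. Then
  $s\geq m+1$.
\end{proposition}
\begin{proof}
  For any $\aaa$, all sufficiently small $x>0$ satisfy $\psi$, which is the
  first assertion. For $k=0,\dots,m$ we construct points
  $\aaa_k=(a_1,\dots,a_k,0,\dots,0)$, indices $i(k)$, numbers $\eta_k>0$, and
  open sets $B_0\supseteq B_1\supseteq\cdots$ such that
  \[
    \aaa_k\in X_{i(k)}\cap B_k\quad\text{and}\quad
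    \xi_{i(k)}>\eta_k\text{ on }X_{i(k)}\cap B_k.
  \]
  Start with $\aaa_0=0$. For $k\geq1$ choose
  $0<a_k<\min(\eta_0,\dots,\eta_{k-1})$ so small that $\aaa_k\in B_{k-1}$. Once
  $\aaa_k$ is chosen, pick $i(k)$ with $\aaa_k\in X_{i(k)}$ and put
  $\eta_k=\xi_{i(k)}(\aaa_k)/2$. A suitable $B_k$ exists by continuity.

  Suppose that $i(k)=i(l)$ for some $l<k$. Then $\aaa_k\in X_{i(l)}\cap B_l$,
  and so $\xi_{i(k)}(\aaa_k)>\eta_l>a_k>0$. This violates $\psi$. Hence the
  $m+1$ indices are distinct.
\end{proof}

\section{Examples}\label{SE:ex}
Both examples are taken from \citet{KSD15} and have been worked out by hand.

\subsection{An Interval}
The formula $u<x<1$ with the row $[\,u<1\mid x=1-\eps\,]$ is their
counterexample to constant replacements. Here $P_1=z-1$, $D=1$, and $M=2$. The
only member of $\cF$ containing $u$ is $f=z-y-u$, for which
\[
  R_f=\det\begin{pmatrix}Y+y+u&-1\\-1&1+\lambda\end{pmatrix}
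  =(Y+y+u-1)+\lambda(Y+y+u).
\]
So the nonconstant members of $\cC$ are $u-1$ and $u$. For $u<1$,
Theorem~\ref{TH:main} yields $x=1-\Lambda^{-2}$ with
\[
  \Lambda=C+(u-1)^2+(u-1)^{-2}+u^2+u\cdot(u^{-1})^3
\]
and a constant $C\geq2$. The summand $(u-1)^{-2}$ keeps $x$ inside the interval
as $u$ approaches $1$.

\subsection{Two Infinitesimals}
The formula $ux_1+3x_2^2+4x_2<0\land x_2>x_1>u$ has the row
\[
  \bigl[\ -4<u<0\ \big|\ x_1=x_2-\eps\quad x_2=0-\eps\ \bigr],
\]
which they make standard for $u=-2$. We have $D=2$, so (\ref{EQ:repl}) reads
$\eps_1=\delta$ and $\eps_2=\delta^3$. Since no radicals occur, a simpler
$\delta$ than the general one can be read off after back-substitution. The
nontrivial constraints become
\[
  -(u+4)\delta+3\delta^2-u\delta^3<0,\qquad\delta+\delta^3<-u.
\]
For $\delta=-u(u+4)/32$ we have $0<\delta<1$, $7\delta<u+4$, and $2\delta<-u$,
which imply both. Thus $x_1=-\delta-\delta^3$, $x_2=-\delta$ is a standard
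answer on the entire interval $-4<u<0$.

\section{Conclusions and Future Work}\label{SE:concl}
Nonstandard symbols can be removed from the answers of virtual substitution
without fixing the parameters, whatever the degrees of the test points. Powers
of one term in the parameters suffice. In the worst case, the least possible
integer base for the exponents is $D+1$, and the least number of cases avoiding
division by zero is $m+1$.

We do not know whether straight-line programs of polynomial length exist for all
rows with real parameters. We have obtained them for bounded $D$, and for
rational parameter values with a given height bound. For the construction in
Theorem~\ref{TH:split} we have bounded the degrees but not the running time.
Finally, the method has not been implemented. The examples suggest that an
implementation should discard those members of $\cC$ that are irrelevant under
the condition $\beta$.

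\end{document}
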